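# APPROXIMATION OF MAJORIZED MARKOV CONTROL PROCESSES: A THRESHOLD AT MASS TWO

Claude

*Autonomous unpublished manuscript*

We consider average-reward controlled Markov processes on Borel spaces whose transition law is bounded above by a known measure of total mass at most $m$, and whose optimality equation has a solution of span at most 1. We count the evaluations of the dynamic programming operator needed, in the worst case, to find the optimal reward within $\varepsilon$. If $m\le2$, then $O(\log(1/\varepsilon))$ evaluations suffice, with an absolute constant. For $1<m\le2$ we determine the deterministic complexity up to an absolute factor. For every $m>2$, at least order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{3/2}$ evaluations are necessary. This holds even for randomized procedures that are also shown the reward and transition law of a maximizing policy at each evaluation.

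## 1. INTRODUCTION

Hernández-Lerma [7] bases his approximation and adaptive control schemes for controlled Markov processes (CMP's) on the geometric convergence of value iteration (VI). One of his sufficient conditions, 2.6(3) in [7], is that the transition law have a *majorant*:
$$q(\cdot\mid x,a)\le\nu(\cdot)\quad\text{for all }(x,a),\qquad m:=\nu(X)<2 .$$
VI then converges at rate $(m-1)^t$; see [7, Theorem 3.9]. This rate is attained by a two-state chain, and it degenerates as $m\uparrow2$.

We ask whether every approximation procedure must degenerate in this way, and whether the number 2 is only a product of the contraction argument. Both answers are negative. Normalize the solution of the optimality equation to have span at most 1, suppose $\nu$ is known, and count evaluations of the dynamic programming operator. We prove the following.

(i) For $m\le2$, one procedure converges geometrically at an absolute rate. For $1<m\le2$, the better of this procedure and VI is optimal among deterministic procedures, up to an absolute factor in the number of evaluations.

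(ii) For any $m>2$, no procedure converges geometrically, uniformly over the models of mass $m$. This includes randomized procedures, and policy iteration with exact policy evaluation supplied free of charge.

The closest lower bounds known to us are those of Goyal and Grand-Clément [5] for discounted problems and of Lee and Ryu [8] for average rewards. They restrict the iterates to the span of earlier information, and the majorant mass of their examples grows with the number of iterations. Chow and Tsitsiklis [4] treat bounded densities, but count pointwise evaluations of the data.

As for upper bounds, Zurek and Chen [11] obtain geometric rates for finite models in terms of a condition number, which can be of order $1/(2-m)$ here. Chen, Li and Yannakakis [3] approximate fixed points of sup-norm contractions in dimension $S$ with $O(S^2\log(1/\varepsilon))$ evaluations. Thus a bound on the number of states permits a uniform geometric rate. By (i) and (ii), a bound on the mass does so exactly when it is at most 2.

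Our proofs borrow three general ideas: resisting oracles and randomly hidden chains [9, 2], anchored iteration [6], and the grouping of states according to computed differences of values [1].

### Organization of the paper

Section 2 describes the models and the admissible procedures. Section 3 is on masses $m\le2$, and Section 4 contains the lower bound for $m>2$. The procedure behind (i) is constructed in an appendix (Section 5).

### Terminology and notation

$B(X)$ is the space of bounded measurable functions on a Borel space $X$. We write $p(v):=\int v\,dp$ and $\|v\|_s:=\sup v-\inf v$. The *midrange* of $v$ is $(\sup v+\inf v)/2$. The unit mass at $x$ is $D_x$.

## 2. PRELIMINARIES

### The control model

A CMP $(X,A,q,r)$ has Borel state and action spaces, nonempty admissible action sets $A(x)$ with measurable graph, a transition law $q$ and a measurable reward $r$. Its dynamic programming operator is
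$$Tv(x):=\max_{a\in A(x)}\Big\{r(x,a)+\int v(y)\,q(dy\mid x,a)\Big\}.\tag{2.1}$$

**2.2 Assumptions.**

(a) The sets $A(x)$ are compact and $r$ is bounded. Both $r(x,a)$ and $\int v(y)\,q(dy\mid x,a)$ are continuous in $a$, for every $x$ and every $v\in B(X)$.

(b) There is a measure $\nu$ with $\nu(X)\le m$ and $q(\cdot\mid x,a)\le\nu$ for all admissible $(x,a)$.

(c) The optimality equation $j^*+v^*=Tv^*$, abbreviated (OE), holds for a constant $j^*$ and some $v^*\in B(X)$ with $\|v^*\|_s\le1$.

We denote the class of these CMP's by $\mathcal C(m)$.

**2.3 Remarks.** (a) Part (a) is Assumption 2.3 of [7]. It ensures that $T$ maps $B(X)$ into itself and that measurable maximizers exist. The constant $j^*$ is the optimal average reward [7, Theorem 2.4]. A known bound $\|v^*\|_s\le H$ reduces to (c) by scaling the rewards.

(b) Let $m=1+\alpha<2$. For two transition probabilities $p,p'$, the measure $p\wedge p'\ge p+p'-\nu$ has mass at least $1-\alpha$. By [7, Theorems 2.9 and 3.9(a)], (OE) is then solvable and $\|Tv-Tw\|_s\le\alpha\|v-w\|_s$. In particular, one may take $H=\|T0\|_s/(1-\alpha)$.

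If the stationary policy $f$ attains the maximum in 2.1, its average reward $J(f,x)$ satisfies the standard bounds (cf. [10])
$$\inf(Tv-v)\le J(f,x)\le j^*\le\sup(Tv-v).\tag{2.4}$$
Hence a function $v$ with $\|Tv-v\|_s\le\varepsilon$ yields both $j^*$ within $\varepsilon$ and an $\varepsilon$-optimal policy.

### Approximation procedures

**2.5 Definition.** A *procedure* is given $X$, $\nu$ and $\varepsilon$. It chooses functions $v_1,v_2,\ldots\in B(X)$, each depending arbitrarily on the earlier answers, and finally outputs an estimate of $j^*$.

An *evaluation* at $v_t$ returns the function $Tv_t$. An *extended evaluation* also returns $r(x,f(x))$ and $q(\cdot\mid x,f(x))$ for all $x$, where $f$ is a maximizer for $v_t$. Ties are broken by a rule that the procedure does not control. All other computation is free.

$N(m,\varepsilon)$ is the least worst-case number of evaluations with which a deterministic procedure finds $j^*$ within $\varepsilon$ throughout $\mathcal C(m)$. We define $N^*(m,\varepsilon)$ likewise for randomized procedures that use extended evaluations and succeed with probability at least $2/3$ on each model. Thus $N^*\le N$.

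When run on a fixed model, the VI, successive averaging and discounted-like recursions of [7] use one evaluation per step. Their operators are $Tv$, $t^{-1}T((t-1)v)$ and $T(\beta_tv)$, respectively. Policy iteration uses one extended evaluation per step.

## 3. MAJORANTS OF MASS AT MOST TWO

**3.1 Theorem.** There is an absolute constant $C$ such that the following hold for $0<\varepsilon\le1/4$.

(a) On $\mathcal C(2)$, a deterministic procedure finds $v$ with $\|Tv-v\|_s\le\varepsilon$ in at most $C\log(1/\varepsilon)$ evaluations.

(b) For $0<\alpha\le1$,
$$\left\lceil\frac{\log(1/(2\varepsilon))}{\log(2+1/\alpha)}\right\rceil\le N(1+\alpha,\varepsilon)\le C\left(1+\frac{\log(1/\varepsilon)}{\log(2+1/\alpha)}\right).$$
The lower bound also holds for deterministic procedures with extended evaluations.

**Proof.** Part (a) is proved in Section 5. With 2.4, it gives the upper bound in (b) for $\alpha\ge1/2$. For $\alpha\le1/2$ we use VI, since $\|T^n0-T^{n-1}0\|_s\le2\alpha^{n-1}$ and $\log(2+1/\alpha)\le2\log(1/\alpha)$.

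For the lower bound, consider a deterministic procedure making $n$ extended evaluations. Let $X=\{0,1\}^{n+1}$. Let $\mu$ be the law under which the coordinates are independent and equal to 1 with probability $1/(1+\alpha)$. Put
$$\nu:=(1+\alpha)\mu,\qquad p_i:=\mu(\cdot\mid x_i=1)\le\nu,\qquad \lambda:=\frac{\alpha}{1+2\alpha},\qquad b_i:=(1-\lambda)\lambda^{i-1}.$$
For a permutation $\pi$ of $\{1,\ldots,n+1\}$ and $g\in\{0,\lambda^n\}$, define a CMP with actions $1,\ldots,n+1$ by $q(\cdot\mid x,a):=p_{\pi(a)}$ and
$$r(x,a):=-\sum_{i\le a}b_ix_{\pi(i)}\quad(a\le n),\qquad r(x,n+1):=v^*(x)-g,$$
where $v^*(x):=-\sum_{i\le n}b_ix_{\pi(i)}$. Clearly $\|v^*\|_s\le1$. For $a\le n$,
$$r(x,a)-v^*(x)\le\lambda^a-\lambda^n,\qquad p_{\pi(n+1)}(v^*)-p_{\pi(a)}(v^*)=\frac{\alpha}{1+\alpha}\,b_a=\lambda^a .$$
So action $n+1$ is a maximizer for $v^*$, and (OE) holds with $j^*=p_{\pi(n+1)}(v^*)-g$.

Break ties in favor of the smallest action. When the procedure presents $v_t$, choose as $\pi(t)$ an unused index $i$ that maximizes $p_i(v_t)$. Rewards are nonincreasing in $a$, so no action $a>t$ is better than $t$ for $v_t$. The answer is therefore determined by $\pi(1),\ldots,\pi(t)$.

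Both values of $g$ are consistent with all $n$ answers. Hence success requires $\lambda^n\le2\varepsilon$. □

## 4. MAJORANTS OF MASS GREATER THAN TWO

**4.1 Theorem.** For every $m>2$ there is $c_m>0$ such that, for all sufficiently small $\varepsilon$,
$$N^*(m,\varepsilon)\ge c_m\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{3/2}.$$
The bound holds already for models with finite state and action spaces (depending on $\varepsilon$), with $|r|\le1$, and with a state $x^*$ such that $q(\{x^*\}\mid x,a)\ge\varepsilon$ for all $(x,a)$.

Each of these models thus satisfies the ergodicity condition 2.6(1) of [7]. Theorems 3.1(a) and 4.1 together give the threshold.

**4.2 Corollary.** $N(m,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if $m\le2$. The same is true of $N^*$.

In the construction, $j^*$ is proportional to a number $h$ with $d+1$ hidden digits. Digit $s+1$ is stored at the end of a line of $k$ stages. A procedure can enter this line only when it knows the first $s$ digits, and it then advances one stage per evaluation.

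The stages share only the excess mass $m-2$, so each line attenuates its information exponentially in $k$. A nearly absorbing state amplifies the information again. As a result the delays of the $d$ lines add up, while the attenuation is paid for only once.

### The digits

Fix an integer $d\ge2$ and put
$$k:=d^2,\quad n:=dk,\quad L:=2k,\quad K:=4Ln^2,\quad \gamma:=\frac1{12K^d},\quad \delta:=\frac{\gamma}{28dK}.$$
For a word $w\in\{1,\ldots,K\}^s$, $s\le d+1$, let $h(w):=2\sum_{i\le s}w_i\delta^i$. For distinct words of length $s$ these numbers differ by at least $2\delta^s$. Extending a word of length $s$ changes $h(w)$ by at most $\delta^s/2$.

Let $G$ consist of the points $h(w)$ and $h(w)\pm\delta^s$, for all words $w$ of length $s$ and $1\le s\le d$. Then $G\subset[0,1/10]$ and $|G|\le6K^d$. So the uniform distribution $U$ on $G$ gives each point mass at least $2\gamma$, and
$$p_w:=U+\gamma\big(D_{h(w)-\delta^s}-2D_{h(w)}+D_{h(w)+\delta^s}\big)$$
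is a probability measure with $p_w\le2U$. Writing $W(h):=\int\max(h,c)\,U(dc)$, we have
$$\int\max(h,c)\,p_w(dc)=W(h)+\gamma\big(\delta^s-|h-h(w)|\big)^+ .\tag{4.3}$$

The model depends on *keys* $u_1,\ldots,u_{n+1}\in\{1,\ldots,K\}$. Its *digits* are the keys $z_s:=u_{(s-1)k+1}$, $1\le s\le d+1$. Put
$$h_s:=h(z_1,\ldots,z_s),\qquad \tau_s(h):=\gamma(\delta^s-|h-h_s|)^+\quad(s\le d),\qquad\tau_{d+1}:=0 .$$

**4.4 Lemma.** There are $\theta\in[0,1]$, depending only on $z_1$, and $a_s\in[1/2,1]$, depending only on $z_1,\ldots,z_{s+1}$, such that $h=h_{d+1}$ satisfies
$$h+W(h)+\frac1d\sum_{s=1}^da_s\tau_s(h)=\theta .$$

**Proof.** Given $a_1,\ldots,a_{s-1}\in[1/2,1]$, let
$$F_s(h):=h+W(h)+\frac1d\Big(\sum_{i<s}a_i\tau_i(h)+\tau_s(h)\Big).$$
This function is increasing and 3-Lipschitz. Put $\theta:=F_1(h_1)$. If $F_s(h_s)=\theta$ and $s\le d$, then $F_{s+1}(h_{s+1})=\theta$ holds for the choice
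$$1-a_s:=\frac{d\,\big(F_s(h_{s+1})-\theta\big)+\tau_{s+1}(h_{s+1})}{\tau_s(h_{s+1})}.$$
Since $0\le h_{s+1}-h_s\le2K\delta^{s+1}$, the numerator lies in $[0,7dK\delta^{s+1}]$. The denominator is at least $\gamma\delta^s/2$. Hence $0\le1-a_s\le14dK\delta/\gamma=1/2$. The assertion is the equality $F_{d+1}(h_{d+1})=\theta$. □

Since $(1-1/L)^k\ge1/2$, we can write
$$a_s=1-(1-\omega_s)(1-1/L)^k\quad\text{with }\omega_s\in[0,1].$$

### The model

Put
$$\kappa:=\frac{\min(m-2,1)}{nK+2},\qquad\Sigma_i:=1+\kappa+\cdots+\kappa^i,\qquad\ell:=\frac{\kappa^{k+1}}{2\Sigma_{k+1}}.$$
The state space consists of two states $x^*$ and $x^\circ$, the set $G$, and $n$ *stages*. Stage $t=(s-1)k+i$, where $1\le s\le d$ and $1\le i\le k$, is the $i$-th stage of line $s$. It has $K$ states, numbered $1,\ldots,K$, if $i<k$. It has a single *terminal* state if $i=k$.

Each stage has a list of probability measures, called *options*, one of which is its *key option*.

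- If $i=1$, the options are the $p_w$ with $w$ of length $s$. The key option has $w=(z_1,\ldots,z_s)$.
- If $i>1$, the options are the unit masses at the states of stage $t-1$. The key option is the one at state number $u_t$.

At a state of a stage the reward is zero. An action is a probability measure $p$, and it leads to the transition law $(1-\kappa)D_{x^*}+\kappa p$. There are two kinds of actions.

- The *ordinary* actions are the averages of $L$ distinct options. They are available at every state of the stage.
- The *special* actions are $\omega p^{\rm key}+(1-\omega)p$, where $p^{\rm key}$ is the key option and $p$ is ordinary. If $i<k$, they are available only at state number $u_{t+1}$, with $\omega=1$. If $i=k$, they are available at the terminal state, with $\omega=\omega_s$.

The remaining states behave as follows.

- At $c\in G$, one either receives $c$ and moves to $x^*$, or receives 0 and moves to $x^*$ or $x^\circ$ with equal probabilities.
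- At $x^\circ$ the reward is 0. The process moves to $x^*$ with probability $\ell$ and otherwise stays.
- At $x^*$ the reward is $-\kappa^{k+1}\theta$. The process moves to each of the $d$ terminal states with probability $\kappa/d$ and otherwise stays.

Ties are broken by a fixed order in which ordinary actions precede special ones.

Let $\nu$ give mass 1 to each of $x^*$ and $x^\circ$, give mass $\kappa$ to each state of a stage, and equal $2\kappa U$ on $G$. Then $\nu$ is a majorant and $\nu(X)\le2+\kappa(nK+2)\le m$. Neither $X$ nor $\nu$ depends on the keys. Every transition gives $x^*$ probability at least $\ell$.

**4.5 Lemma.** The model belongs to $\mathcal C(m)$, and $j^*=-2\ell h_{d+1}$.

**Proof.** Write $h=h_{d+1}$, $j=-2\ell h$ and $\lambda_i:=1-(1-1/L)^i$. Define
$$v^*(x^*):=0,\qquad v^*(x^\circ):=2h,\qquad v^*(c):=\max(h,c)-j\quad(c\in G).$$
On the $i$-th stage of line $s$, define
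$$v^*:=\kappa^i\big(W(h)+\lambda\,\tau_s(h)\big)-\Sigma_i\,j .$$
For $i<k$ we take $\lambda=1$ at the state with special actions and $\lambda=\lambda_i$ at the others. For $i=k$ we take $\lambda=a_s$. All these values of $v^*$ lie in $[0,1]$.

The equation $j+v^*=Tv^*$ is immediate at $x^\circ$ and on $G$.

At the $i$-th stage of line $s$, the integral of $v^*$ under an option equals
$$\kappa^{i-1}\big(W(h)+\lambda\,\tau_s(h)\big)-\Sigma_{i-1}\,j,$$
with $\lambda=1$ for the key option and $\lambda=\lambda_{i-1}$ for all the others. For $i>1$ this is the definition of $v^*$. For $i=1$ it follows from 4.3, because $|h-h(w)|\ge\delta^s$ for every word $w\ne(z_1,\ldots,z_s)$ of length $s$.

The best ordinary action therefore has coefficient $\lambda_{i-1}+(1-\lambda_{i-1})/L=\lambda_i$. The best special action has coefficient $\omega+(1-\omega)\lambda_i$, which is 1 for $i<k$ and $a_s$ for $i=k$. Since $\Sigma_i=1+\kappa\Sigma_{i-1}$, the equation holds on the stage.

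Finally, at $x^*$ the equation reads
$$\Sigma_{k+1}\,j=\kappa^{k+1}\Big(W(h)+\frac1d\sum_sa_s\tau_s(h)-\theta\Big).$$
By Lemma 4.4 the right side is $-\kappa^{k+1}h$, and by the choice of $\ell$ so is the left side. □

### Proof of Theorem 4.1

Let the keys be independent and uniform, and put $\varepsilon_d:=\ell\delta^{d+1}$. We show that a procedure making $n-1$ extended evaluations finds $j^*$ within $\varepsilon_d$ with probability less than $1/3$. By conditioning on its random choices, we may suppose that it is deterministic.

Let $\mathcal M_t$ be the model obtained by deleting the special actions at all stages after $t$. By Lemma 4.4, $\mathcal M_t$ depends only on $u_1,\ldots,u_{t+1}$. Consider a *simulated run*, in which the $t$-th evaluation is answered according to $\mathcal M_t$. By induction, $v_t$ in this run depends only on $u_1,\ldots,u_t$, and the output depends only on $u_1,\ldots,u_n$.

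For $t<t'\le n$, rank the options $p$ of stage $t'$ by $p(v_t)$, resolving ties in a fixed order. Call $(t,t')$ *bad* if the key option is among the $L$ highest. Given $u_1,\ldots,u_{t'-1}$, the ranking is fixed and the key option is uniform over $K$ distinct options. Hence some pair is bad with probability at most $n^2L/K=1/4$.

If $(t,t')$ is not bad, then $p^{\rm key}(v_t)$ is at most the average of the $L$ highest values. So no special action at stage $t'$ improves on the best ordinary one. If no pair is bad, the true model and $\mathcal M_t$ therefore give the same extended answer at $v_t$ for every $t$, and the real run coincides with the simulated one.

By Lemma 4.5, given $u_1,\ldots,u_n$, the $K$ equally likely values of $u_{n+1}$ give values of $j^*$ at least $4\varepsilon_d$ apart. The simulated output is within $\varepsilon_d$ of at most one of them. The real run thus succeeds with probability at most $1/4+1/K<1/3$. It follows that
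$$N^*(m,\varepsilon)\ge n=d^3\quad\text{whenever }\varepsilon\le\varepsilon_d .$$

Now $K=8d^8$, so $\log(1/\delta)=O(d\log d)$. For fixed $m$ we also have $\log(1/\ell)=O(d^2\log d)$. Hence $\log(1/\varepsilon_d)\le C_md^2\log d$ for some constant $C_m$. Taking the largest $d$ with $C_md^2\log d\le\log(1/\varepsilon)$ gives the stated bound. The last assertion of the theorem holds because $\ell\ge\varepsilon_d\ge\varepsilon$. □

**4.6 Remark.** We do not know whether $3/2$ is the best exponent in Theorem 4.1, or whether the best exponent depends on $m$.

## 5. APPENDIX: Proof of Theorem 3.1(a)

For mass at most 2, the difference of two approximate solutions of (OE) is nearly two-valued, and any three of them are nearly collinear. This will allow a bisection. The constants below are very large, and we have not tried to reduce them.

Let $\mu:=\nu/\nu(X)$, so that $q(\cdot\mid x,a)\le2\mu$. Define a seminorm and a residual by
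$$[v]:=\min_{c\in\mathbb R}\mu(|v-c|),\qquad\rho(v):=[Tv-v].$$
For $x,x'\in X$ there are transition probabilities $p,p'$ such that, for every constant $c$,
$$(Tv-Tw)(x)-(Tv-Tw)(x')\le(p-p')(v-w-c)\le2\mu(|v-w-c|).$$
Consequently,
$$[Tv-Tw]\le\tfrac12\|Tv-Tw\|_s\le[v-w].\tag{5.1}$$
In particular $\|T^2w-Tw\|_s\le2\rho(w)$, so it suffices to find $w$ with $\rho(w)\le\varepsilon/2$.

A *sign* is a measurable function $\sigma:X\to\{-1,1\}$. It satisfies $[\sigma]=1-|\mu(\sigma)|$, and we call it *balanced* if $|\mu(\sigma)|\le1/2$. Put $\xi:=10^{-5}$.

### Three lemmas

**5.2 Lemma.** From any $y\in B(X)$, an absolute number of evaluations produces a function $Py$ such that
$$\tfrac12\|Py-v^*\|_s\le[y-v^*],\qquad\rho(Py)\le\xi\,[Py-y].$$

**Proof.** Let $Q:=2+3/\xi$ and $\beta:=Q/(Q+1)$, and fix $I$ with $\beta^I\le1/Q$. Put
$$y_0:=y,\qquad y_{i+1}:=(1-\beta)y+\beta Ty_i,\qquad Py:=Ty_I .$$
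By 5.1 and induction, $[y_i-v^*]\le[y-v^*]$. A further use of 5.1 gives the first inequality.

The recursion is a sup-norm contraction. Let $\bar y$ be its fixed point and $s:=[\bar y-y]$. Then $\rho(\bar y)=s/Q$ and $[y_I-\bar y]\le s/Q$. Hence $\rho(Py)\le\rho(y_I)\le3s/Q$ and $[Py-\bar y]\le2s/Q$. Thus $[Py-y]\ge(1-2/Q)s$, and the second inequality follows. □

For $a,b\in B(X)$, let $\sigma_{ab}$ equal 1 where $Tb-Ta$ is at least its midrange, and $-1$ elsewhere.

**5.3 Lemma.** Suppose that $\rho(a),\rho(b)\le\eta$, that $F:=[b-a]\ge8\eta>0$, and that $[v^*-a]\le R$. Then $\sigma:=\sigma_{ab}$ is balanced, and for some $t\in[-R,R]$,
$$[v^*-a-t\sigma]\le50\,\eta\max(1,R/F).$$

**Proof.** First let $a,b$ be arbitrary, with $F=[b-a]$ and $e:=\rho(a)+\rho(b)$. Let $f$ be $Tb-Ta$ minus its midrange. By 5.1, $|f|\le F$. Also $[f-(b-a)]\le e$, so
$$\mu(|f-F\sigma_{ab}|)=F-\mu(|f|)\le e .$$
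This gives the first of the inequalities
$$[b-a-F\sigma_{ab}]\le2e,\qquad F\,|\mu(\sigma_{ab})|\le2e.\tag{5.4}$$
The second follows from $F[\sigma_{ab}]\ge F-2e$. Under the hypotheses of the lemma, it shows that $\sigma$ is balanced.

Now let $F':=[v^*-a]$ and $F'':=[v^*-b]$, with corresponding signs $\sigma':=\sigma_{av^*}$ and $\sigma'':=\sigma_{bv^*}$. If $F'=0$, take $t=0$. Otherwise put $g:=F'\sigma'-F\sigma-F''\sigma''$. Applying 5.4 to the three pairs gives $[g]\le8\eta$ and $|\mu(g)|\le8\eta$. Therefore
$$\mu(|g|)\le2[g]+|\mu(g)|\le24\eta .$$

On $\{\sigma'=\sigma\}$ we have $|g|\ge\big|F''-|F'-F|\big|$, and on $\{\sigma'=-\sigma\}$ we have $|g|\ge|F''-F'-F|$. These two bounds add up to at least $2\min(F,F')$. So for some $\iota\in\{-1,1\}$ we have $|g|\ge\min(F,F')$ wherever $\sigma'\ne\iota\sigma$. This gives
$$\mu(|\sigma'-\iota\sigma|)\le48\eta/\min(F,F').$$
Since $[v^*-a-F'\sigma']\le2\eta$, we can take $t=\iota F'$. □

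**5.5 Lemma.** Let $\sigma$ be a balanced sign, and suppose $[v^*-y-t\sigma]\le\omega$. Put $g:=Py-y$ and $\chi:=\sigma-\mu(\sigma)$. If $[g]>8\omega$, then $t$ and $\mu(\chi g)$ are both positive or both negative.

**Proof.** Suppose $t\ge0$. Let $f$ be $Py-v^*$ minus its midrange, so that $|f|\le t+\omega$ by Lemma 5.2. The function $g':=f+(t+\omega)\sigma$ satisfies $\sigma g'\ge0$ and $[g-g']\le2\omega$. Since $\mu(\chi)=0$ and $1/2\le\sigma\chi\le3/2$,
$$\mu(\chi g)\ge\tfrac12[g']-3\omega\ge\tfrac12[g]-4\omega>0 .$$
If $t\le0$, the same argument applied to $(-t,-\sigma)$ gives $\mu(\chi g)<0$. □

### The procedure

A *bracket* is a quadruple $(z,\sigma,l,\omega)$ in which $\sigma$ is a balanced sign and
$$[v^*-z-t\sigma]\le\omega\quad\text{for some }t\in[-l,l].$$
The procedure maintains a bracket and a *record* function $a$, initially 0. It computes the residual of the record and of every output of $P$, and stops as soon as one of them is at most $\varepsilon/2$. It begins with step C below, taking $z=0$ and $\omega=1$.

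If $l\ge100\omega$, compute $Py_-$ and $Py_+$, where $y_\pm:=z\pm(l/3)\sigma$, and perform A or B. If $l<100\omega$, perform C.

**A. Cut.** Suppose $[Py-y]>8\omega$ for $y=y_-$ or $y=y_+$. Lemma 5.5 tells on which side of the corresponding point $\pm l/3$ the number $t$ lies. This leaves an interval of length at most $4l/3$. Move $z$ to its center and replace $l$ by $2l/3$.

**B. Refinement.** Otherwise both functions $Py_\pm$ have residual at most $\eta:=8\xi\omega$. Moreover,
$$[Py_+-Py_-]\ge l/3-16\omega\ge l/6,\qquad[v^*-Py_-]\le4l/3+\omega\le2l .$$
Apply Lemma 5.3 to the pair $(Py_-,Py_+)$. The resulting error is at most $4800\xi\omega\le\omega/2$, so we obtain a bracket with parameters $(2l,\omega/2)$.

**C. Restart.** Here $[v^*-z]\le R:=101\omega$. Let $b:=Pz$, so that $[v^*-b]\le R$ and $\rho(b)\le2\xi R$. If $\rho(b)<\rho(a)$, replace $a$ by $b$. Then replace $a$ by $Pa$ as long as $\rho(Pa)\le\rho(a)/2$. When this loop ends, we have $\rho(a)\le\rho(b)$ and
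$$\rho(a),\ \rho(Pa)\le2\xi F,\qquad\text{where }F:=[Pa-a]>0 .$$

- If $[a-b]\ge R$, apply Lemma 5.3 to $(b,a)$ with $\eta=2\xi R$. The error is at most $100\xi R$.
- If $[a-b]<R$, then $[v^*-a]\le2R$, and $F\le4R$ by Lemma 5.2. Apply Lemma 5.3 to $(a,Pa)$ with $\eta=2\xi F$. The error is at most $400\xi R$.

Since $400\xi R\le\omega/2$, either case gives a bracket with parameters $(202\omega,\omega/2)$.

### The number of evaluations

Each step B or C produces a function of residual at most $\omega$ and then halves $\omega$. So there are at most $2+\log_2(2/\varepsilon)$ such steps.

The residual of the record is initially at most $2[v^*]\le1$ and never increases. Each replacement in the loop of step C at least halves it. So there are at most $1+\log_2(2/\varepsilon)$ of these replacements in the whole run.

It remains to count the cuts. The ratio $l/\omega$ equals 404 after the first step and never falls below $200/3$. A cut multiplies it by $2/3$, and each later step B or C multiplies it by at most 7. After $i$ cuts and $i'$ other steps we therefore have $(3/2)^i\le7^{i'}$, whence $i\le5i'$.

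The procedure thus applies $P$ only $O(\log(1/\varepsilon))$ times, with an absolute number of evaluations for each application. This proves Theorem 3.1(a). □
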